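# Learning basic rewriting systems in polynomial time and data

Claude

*Autonomous unpublished manuscript*

**Abstract** The algorithm LARS of Eyraud, de la Higuera and Janodet identifies closed delimited string-rewriting systems (DSRS's) in polynomial time, but with no polynomial bound on the data. We give an algorithm that identifies every basic Church-Rosser hybrid DSRS in polynomial time *and* data. Neither closedness nor almost nonoverlapping rules are required, and confluence is needed only on the language itself. The class covers all regular languages, the languages of Dyck and Lukasiewicz, and all monadic Church-Rosser systems. The same algorithm identifies every Clark-congruential grammar, without queries, from a sample polynomial in its size and thickness. The main tool is a polynomial test for the syntactic congruence. We also prove that no learner has characteristic samples of computably bounded size for all closed systems.

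**Keywords** Grammatical inference · Rewriting systems · Characteristic samples · Syntactic congruence

## 1. Introduction

An algorithm that infers a language from labelled strings consumes both time and data. For deterministic finite automata, both can be kept polynomial (Gold, 1978; Oncina & García, 1992). For context-free grammars they cannot (de la Higuera, 1997), and the question is how far beyond the regular languages such a guarantee extends.

One approach restricts the shape of the grammars, as for deterministic linear grammars (de la Higuera & Oncina, 2002). Another restricts the way substrings can replace one another. Substitutable languages and their generalizations are learned in this way from positive data (Clark & Eyraud, 2007; Yoshinaka, 2008). The sample size is then allowed to depend on the *thickness* of the grammar, the least τ such that every non-terminal derives a string of length at most τ. Eyraud, Heinz, and Yoshinaka (2016) survey these criteria.

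With queries, one reaches the larger class of *Clark-congruential* grammars, in which the strings derived from any one non-terminal are interchangeable in all contexts. Clark (2010) learns them from membership and equivalence queries. A query learner can be simulated on a sample (Goldman & Mathias, 1996), but the sample must then contain counter-examples to the intermediate hypotheses, and Clark's analysis does not bound their lengths. Kanazawa and Kappé (2018), extending Autebert and Boasson (1992), proved that congruence and equivalence are decidable for these grammars, using pushdown automata of size exponential in the thickness.

A third approach replaces grammars by rewriting systems. Eyraud, de la Higuera, and Janodet (2007, Theorem 5) showed that LARS identifies the *closed* DSRS's in polynomial time. They observed that it needs exponential data even for the single rule abᵏ ⊢ b, and that it fails on some regular languages. They suggested monadic and basic systems as directions for further work. Černo (2012) obtained identification in the limit for related restarting automata.

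In this paper we prove the following.

1. Basic hybrid DSRS's that are confluent on their language are identifiable in polynomial time and data. No thickness parameter is involved, and the learner receives no bound on the target.
2. The same algorithm identifies all Clark-congruential grammars from samples polynomial in size and thickness.
3. For closed DSRS's, no learner admits any computable bound on its characteristic samples. A change of class is therefore unavoidable if the data are to be polynomial.

To our knowledge, no polynomial bound on the data was known in case 1, even for monadic systems, or in case 2.

Section 2 fixes the learning model and defines the width of a language. Section 3 bounds the width of basic systems, and Section 4 develops the congruence test. The algorithm is given in Section 5. Section 6 contains the identification theorem and the lower bound.

## 2. Learning languages

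Let Σ be an alphabet and Γ = Σ ∪ {¢, £}, where ¢ and £ mark the two ends of a string. Strings of ¢Σ\*£ are *well-formed*. We write λ for the empty string and ⊲ for the length-lexicographic order. The target is a nonempty language L ⊆ Σ\* with least string e. We put M = ¢L£ and ê = ¢e£.

A *context* is a pair (x, y) of strings over Γ, and its length is |xy|. It *separates* u and v if exactly one of xuy and xvy belongs to M. We write u ≡_d v if no context of length at most d separates u and v. For d = ∞ this is the syntactic congruence, written ≡. Because of the delimiters, M is a single class of ≡.

**Definition 1 (Polynomial identification).** A *sample* for L is a pair S = ⟨S₊, S₋⟩ of finite sets of well-formed strings with S₊ ⊆ M and S₋ ∩ M = ∅. Its size is the total length of its strings. A sample CS is *characteristic* if the learner returns a description of L on every sample for L that contains CS.

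A class of representations is *identified in polynomial time and data* if the learner runs in polynomial time, always returns a hypothesis consistent with its input, and has, for each representation, a characteristic sample polynomial in the size of that representation.

This is the criterion of de la Higuera (1997), with hypotheses allowed to come from a larger class than the targets. All our polynomials may involve |Σ|.

**Definition 2 (Basis and width).** Let K be a finite set of nonempty strings. A nonempty string is *K-parsable* if it is congruent to a member of K, and is either a letter or a concatenation of two K-parsable strings.

A *basis* of L is a finite set K ⊇ Γ ∪ {ê}, closed under nonempty substrings, such that every string of M is K-parsable. The *width* of L is the least cardinality of a basis, and is infinite if there is none.

The members of a basis with n elements have length at most n, since their nonempty prefixes belong to it.

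We use the grammar construction of Clark (2010). Given a finite set K of nonempty strings containing ê, and a relation ≈ on strings, the grammar G(K, ≈) has non-terminals [u] for u ∈ K and axiom [ê]. Its productions are

[u] → [v][w] when u ≈ vw, and [u] → a when a ∈ Γ and u ≈ a.

**Lemma 1.** *In G(K, ≡), the non-terminal [u] derives z iff z ≡ u and z is K-parsable. In particular, G(K, ≡) generates exactly the K-parsable strings of M.*

**Proof:** We use induction on |z|. For letters this is the definition. If z = z₁z₂ with z₁ ≡ v and z₂ ≡ w, then z ≡ u iff u ≡ vw, which gives both directions of the inductive step. □

A grammar is *sound* if it generates a subset of M and the strings derived from any one non-terminal are congruent. It is *exact up to b* if it is sound and generates every string of M of length at most b. It is *n-bounded* if it is in Chomsky normal form and |Γ|, its number of non-terminals and its thickness are all at most n. If K is a basis with at most n elements, then G(K, ≡) is n-bounded and exact up to ∞.

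In any grammar, ρ(α) denotes the least terminal string derived from α.

**Proposition 1.** *If L has a Clark-congruential grammar of size g and thickness τ, possibly with several axioms, then its width is O(|Γ| + g²(τ + 1)²).*

**Proof:** Let K consist of Γ and the nonempty substrings of the strings ρ(α), for productions A → α, and ¢ρ(A)£, for axioms A. This set contains ê. Observe that nonempty strings over Σ that are congruent for L are congruent for M.

We show by induction on derivation trees that every nonempty derived string z is K-parsable. Let A → X₁…X_p be the first production, and let z = z₁…z_p accordingly. It suffices to show that each nonempty prefix z₁…z_i is congruent to a member of K, since z can then be bracketed from left to right.

This prefix is congruent for L to ρ(X₁…X_i), which is in K unless it is empty. If it is empty, some node of the tree has a nonempty yield and a label B with ρ(B) = λ. A lowest such node uses a production B → β with ρ(β) ≠ λ. Then ρ(β) belongs to K and is congruent for L to λ, so it serves instead.

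Finally, if z is derived from an axiom A, then ¢z ≡ ¢ρ(A) and ¢z£ ≡ ê. Hence ¢z£ is K-parsable. □

## 3. Defining languages with basic rewriting systems

We recall the systems of Eyraud et al. (2007). The two sides of a *delimited rule* l ⊢ r belong to the same one of the sets ¢Σ\*, ¢Σ\*£, Σ\* and Σ\*£. We call the rule *internal* in the third case. A rule beginning with ¢ is *hybrid* if r ⊲ l. Any other rule is hybrid if |r| < |l|.

A DSRS R is a finite set of delimited rules, and ‖R‖ is their total length. All our DSRS's are hybrid. When ¢e£ is irreducible, we put

𝓛(R, e) = {w ∈ Σ\* : ¢w£ ⊢\* ¢e£}.

Rewriting decreases strings for ⊲, so e is the least string of this language. A derivation from w has at most |w|·|R| steps (Eyraud et al., 2007, Theorem 1).

**Definition 3 (Partial confluence).** Let L = 𝓛(R, e). The pair ⟨R, e⟩ is *partially confluent* if rewriting a string of M always produces a string of M.

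Church-Rosser systems are partially confluent, and hence so are the almost nonoverlapping (ANo) systems used by LARS. Under partial confluence, rewriting a well-formed string never changes its membership in M. Consequently, for every substring z of a well-formed string,

z ⊢ z′ and z′ ≠ λ imply z ≡ z′.  (1)

Indeed, the same contexts make z and z′ well-formed.

**Lemma 2.** *Suppose that rewriting a well-formed string with R never changes its membership in M, and that every string of M other than ê is reducible. Then 𝓛(R, e) = L and ⟨R, e⟩ is partially confluent.*

**Proof:** The string ê is irreducible because it is least in M. Every maximal derivation from a string of M ends in an irreducible string of M, hence in ê. No derivation from outside M reaches ê. □

To check a hypothesis against a sample, we rewrite with a fixed strategy, say the first applicable rule at the leftmost position. For partially confluent systems the strategy is irrelevant.

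**Definition 4 (Basic DSRS).** A DSRS is *basic* if the following holds for every left-hand side l and every right-hand side r of an internal rule: whenever occurrences of l and r in a string share a position, the occurrence of r lies inside that of l.

This is a version of the classical notion (see Sénizergues, 1998) in which right-hand sides containing a delimiter are unconstrained.

*Example.* A system is basic if its internal right-hand sides have length at most one. This covers all monadic systems, such as {ab ⊢ λ}, {ab ⊢ λ; ba ⊢ λ} and {abᵏ ⊢ b}. It also covers the systems that Eyraud et al. (2007, Theorem 3) build from arbitrary finite automata, since these have no internal rule. The system {aabb ⊢ ab; ¢ab£ ⊢ ¢£} for {aⁿbⁿ : n ≥ 0} is basic too.

**Theorem 1.** *If ⟨R, e⟩ is basic and partially confluent, its language has width at most N⁶, where N = ‖R‖ + |ê| + |Γ|.*

**Proof:** Replace each right-hand side that contains a delimiter by an irreducible descendant. By Lemma 2, this preserves the language and the hypotheses, and it does not increase N.

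Let F consist of λ, the letters of Γ, and the substrings of ê and of the sides of the rules. Then |F| ≤ N². We show that K = FFF ∖ {λ} is a basis.

Let w ∈ M, and follow a derivation from w to ê. We maintain a factorization of the current string into nonempty blocks t₁…t_p, with p ≥ 2, and a factorization w = z₁…z_p, such that:

- each z_i is K-parsable and congruent to t_i;
- t₁ = αs and t_p = s′β, where α, β ∈ F are irreducible, α begins with ¢, β ends with £, and each of s, s′ is empty or an internal right-hand side;
- every other block is a letter or an internal right-hand side.

Initially the blocks are the letters of w.

Suppose that the next step applies l ⊢ r to an occurrence meeting the blocks t_i, …, t_j. This occurrence lies neither inside α nor inside β, and it contains every internal right-hand side that it meets. Hence t_i…t_j = α′lβ′, where α′ is a prefix of α if i = 1 and is empty otherwise, and symmetrically for β′. All nonempty prefixes of α′lβ′ belong to K. Bracketing from left to right therefore shows that z_i…z_j is K-parsable.

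If i = 1 and j = p, we are done. Otherwise, if α′rβ′ ≠ λ, we replace these blocks by the single block α′rβ′, with factor z_i…z_j. The new block has the required form, and (1) gives the required congruence. If α′rβ′ = λ, then 1 < i ≤ j < p. In that case we delete the blocks and append z_i…z_j to z_{i−1}. The resulting factor is K-parsable, since it is congruent to t_{i−1}l ≡ t_{i−1} ∈ K.

If the derivation ends first, then t₁…t_p = ê. The nonempty prefixes of ê belong to K, so w is again K-parsable. □

## 4. On the congruence of two strings

Throughout this section, G is an n-bounded grammar and u, v are nonempty strings of length at most 2n. We show how to decide whether u ≡_d v, knowing only that G is exact up to d + max(|u|, |v|). The procedure and its analysis use neither the delimiters nor the uniqueness of the axiom.

### 4.1. The staircase property

As in Kanazawa and Kappé (2018), we restrict attention to reduced contexts. Let

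P = {ρ(α) : A → α is a production and ρ(α) ≠ ρ(A)}.

A string is *reduced* if it has no substring in P. Two facts will be used.

- **(R1)** A reduced string derived from A equals ρ(A). This follows by induction on its derivation.
- **(R2)** If G is sound, every string is congruent to a reduced string that is no longer. Indeed, replacing ρ(α) by ρ(A) preserves the class and decreases the string for ⊲.

A *piece* is either a possibly empty substring of u, v or some ρ(A), or a string derived from a non-terminal. A string is *simple* if it is a concatenation of four pieces. Standard parsing decides this in polynomial time.

For each simple string, fix one decomposition deterministically and replace each piece of the second kind, derived from A, by ρ(A). We call the result its *digest*. There are D = O(n¹²) possible digests. If G is sound, a simple string is congruent to its digest.

**Lemma 3.** *Let w ∈ {u, v}, let x and y be reduced, and suppose that G generates xwy. Then the displayed occurrence of w can be extended to xwy, one letter at a time on the left or on the right, so that all the strings encountered are simple.*

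We call such a sequence a *staircase*.

**Proof:** Fix a derivation tree, and call the occurrences spanned by its nodes *constituents*. By (R1), a constituent disjoint from w is some ρ(A). Thus we can pass from a constituent containing w to its parent through strings made of two pieces. It remains to reach the lowest constituent containing w.

If |w| = 1, that constituent is w itself. Otherwise its children are x₁w₁ and w₂y₁, where w = w₁w₂ and w₁, w₂ ≠ λ. We first add the letters of x₁, and then those of y₁.

Let x₂ be a suffix of x₁. Let J be the highest constituent inside x₂w₁ that contains the first letter of w. Either J = x₁w₁, or its parent extends to the left of x₂. In the latter case, the part of x₂ before J is a suffix of the left sibling of J, which is some ρ(A). In both cases, the part of x₂w after J is a substring of w. So x₂w is made of three pieces.

Symmetrically, w₂y₂ is made of three pieces for every prefix y₂ of y₁. Hence (x₁w₁)(w₂y₂) is made of four. □

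### 4.2. A polynomial test

The procedure merges classes in the manner of Hopcroft and Karp (1971). Exploring the two sides of a context is related to the equivalence problem for deterministic two-tape automata (Friedman & Greibach, 1982; Zakharov, 2021), and to the test for partial confluence of Sénizergues (1998). Here, however, no small deterministic automaton is available.

A *node* is a tuple p = (x, w, y, f), where w ∈ {u, v}, the strings x and y are reduced, |xy| ≤ d, and the flag f is *open* or *frozen*. Its string is xwy.

A context (x′, y′) is *admissible* at p if x′x and yy′ are reduced, |x′x| + |yy′| ≤ d, and y′ = λ when p is frozen. The *value* p(x′, y′) is 1 if x′xwyy′ ∈ M, and 0 otherwise.

The *left successors* of p are the nodes (ax, w, y, f) for letters a with (a, λ) admissible. If p is open, its *right successors* are its frozen copy and the nodes (x, w, ya, open) for letters a with (λ, a) admissible.

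The *type* of p records:

- the longest prefix of x that is a suffix of a member of P ∪ {λ};
- the longest suffix of y that is a prefix of a member of P ∪ {λ};
- the flag and, if d is finite, the number |xy|.

Since x and y are reduced, a new occurrence of a member of P can use only the recorded parts of them. So nodes of the same type have the same admissible contexts, and their corresponding successors again have the same type. The number T of types is O(n⁶(d + 1)) for finite d, and O(n⁶) for d = ∞.

Write y = y₁y₂, where y₁ is the longest prefix such that xwy₁ is simple. The *label* of p is the pair (digest of xwy₁, y₂). If there is no such prefix, the label is ⊥. The *key* of p consists of its type and its label. The node is *active* if it is open and its string is simple, and *passive* otherwise. This depends only on the key.

The procedure partitions the keys it has seen into groups, each with a node as its *leader*. A new key forms a group of its own, led by the node that bears it.

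```
TEST(G, u, v, d)
  put the pair ((λ,u,λ,open), (λ,v,λ,open)) in a queue
  while the queue is not empty do
    remove a pair from the queue
    if its two keys are in different groups then
      let p, q be the leaders of these groups
      if G generates exactly one of their strings then return NO
      merge the groups; the new leader is p or q, passive if possible
      if p and q are both passive
        then enqueue all pairs of corresponding left successors of p, q
        else enqueue all pairs of corresponding right successors of p, q
  return YES
```

Each pair and each group has a single type. In particular, both leaders are open when one of them is active.

**Theorem 2.**

1. *On every n-bounded grammar, TEST runs in time polynomial in n + d if d is finite. If d = ∞, it runs in time polynomial in n and makes O(n⁵⁵) merges.*
2. *If G is exact up to d + max(|u|, |v|), then TEST answers YES iff u ≡_d v. Moreover, if it answers NO after h merges, a context of length at most h separates u and v.*

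**Proof:** *Running time.* A leader is active only if all keys in its group are active. The number of such groups increases only when a new active key appears, and it decreases at each merge involving an active leader. There are at most TD active keys, so right successors are generated at most TD times.

It follows that at most 1 + nTD strings y occur in nodes, each of length at most TD. The second component of a label is a suffix of one of them. The number of keys, and hence of merges, is therefore O(nT³D³). The length of each x is at most the number of merges. This proves part 1.

*An invariant.* Assume now that G is exact up to the stated length. We claim that every node p = (x, w, y, f) created by the procedure has the following property.

> (I) If (x′, y′) is admissible and p(x′, y′) = 1, then every staircase from w to x′xwyy′ passes through some x₀wy₀ with |x₀| ≥ |x| and |y₀| ≤ |y|.

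Such staircases exist by exactness and Lemma 3. Property (I) is trivial for the initial nodes, and it passes immediately to right successors.

Left successors are taken only from passive nodes. Suppose that p is passive and open. Starting from the point given by (I), follow the staircase until |y₀| = |y|. Since xwy is not simple, we then have |x₀| > |x|. If instead p is frozen and x′ ≠ λ, the last point of the staircase has |x₀| > |x| and |y₀| = |y|. In both cases (I) passes to the left successors.

The first case also shows that

p(λ, y′) = 0 for all admissible (λ, y′), if p is passive and open.  (2)

By (I), a node that takes the value 1 has xwy₀ simple for some prefix y₀ of y. So nodes labelled ⊥ take only the value 0. Nodes sharing any other label have congruent strings. Hence *nodes with equal keys have equal values on all admissible contexts*.

*The answer YES.* We show that nodes whose keys end in the same group have the same value on each admissible context (x′, y′). We use induction on |x′y′|, treating frozen nodes before open ones for each length. It suffices to consider two leaders p and q at a merge. Note that every enqueued pair ends in a common group.

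The empty context was checked explicitly. For any other context, there are two cases.

- Both leaders are passive. If x′ = x″a, apply the induction hypothesis to their left successors by a and the context (x″, y′). If x′ = λ, the nodes are open and both values are 0 by (2).
- One leader is active. If y′ = ay″, apply the induction hypothesis to their right successors by a and the context (x′, y″). If y′ = λ, apply it to their frozen copies.

For the initial pair, this says that no reduced context of length at most d separates u and v. By (R2), u ≡_d v.

*The answer NO.* Say that two nodes of the same type *agree up to j* if they have equal values on all admissible contexts of length at most j. Suppose that the initial nodes agree up to j. Then, after h ≤ j merges, the members of each queued pair agree up to j − h, and so do nodes with keys in a common group. Indeed, the next two leaders agree up to j − h by transitivity, so their corresponding successors agree up to j − h − 1.

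In particular, these leaders agree on the empty context and pass the check. An answer NO after h merges therefore implies that the initial nodes do not agree up to h. This gives a separating context of length at most min(h, d). □

### 4.3. Short separating contexts

**Theorem 3.** *There is an absolute integer constant c with the following property. If L has width at most n, any two non-congruent nonempty strings of length at most 2n are separated by a context of length at most nᶜ.*

**Proof:** Apply Theorem 2 with d = ∞ to G(K, ≡), where K is a smallest basis. Since n ≥ 3, the bound O(n⁵⁵) is at most nᶜ for a suitable c. □

We fix this c and put s(k) = kᶜ and b(k) = kᶜ + 2k. The string ££ occurs in no string of M. Applying Theorem 3 to it, we see that if L has width at most n, then every nonempty string of length at most n that occurs in a string of M occurs in one of length at most b(n).

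The test also sharpens the decidability result of Kanazawa and Kappé (2018).

**Corollary 1.** *Equivalence of Clark-congruential grammars in Chomsky normal form is decidable in time polynomial in their size and thickness.*

**Proof:** We use their reduction. Check that ρ(A) belongs to the second language for each axiom A of the first grammar. Check with TEST that ρ(A) and ρ(α) are congruent for the second language for each production A → α of the first grammar. These conditions hold if the languages are equal. By induction on derivations, they imply that the first language is included in the second. Then exchange the two grammars. □

## 5. Algorithm

LARS accepts a rule when the examples do not contradict it, so its sample may have to contradict exponentially many rules. Our algorithm, BARS (Bootstrapping Algorithm for Rewriting Systems), trusts the absence of contradiction only while building a first grammar. After that, it decides congruences itself with TEST.

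We say that S *refutes* (u, z) if some context sends one of these strings into S₊ and sends the other into S₋ or outside ¢Σ\*£. We write u ≈_S z if S does not refute (u, z). This can be decided by scanning the occurrences of u and z in S₊. A congruent pair is never refuted.

Let m be the size of S. Let K_k be the set of nonempty substrings of positive examples of length at most k, and let Z_k = Γ ∪ K_k ∪ K_kK_k.

```
BARS(S)
  ê ← the least positive example, written ¢e£
  for t = max(|Γ|, |ê|) to m do                            (stage t)

    1. K ← the nonempty substrings of ê
       while G(K, ≈_S) misses a positive example of length ≤ b(t) do
         add to K the nonempty substrings of the least such example
       G_{t−1} ← G(K, ≈_S)

    2. for k = t to m do
         for u ∈ K_k and z ∈ Z_k do
           put u ≈_k z iff TEST(G_{k−1}, u, z, s(k)) = YES
         if S refutes a pair with u ≈_k z then abandon stage t
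         G_k ← G(K_k, ≈_k)

    3. V ← {ê}
       repeat t times
         if G(V, ≈_t) misses a positive example then
           w ← the least such example
           add to V each u ∈ K_t such that, in G_t,
             [u] derives a substring of w
       if G(V, ≈_t) misses a positive example then abandon stage t

    4. H ← all hybrid rules l ⊢ r with l, r ∈ K_m and l ≈_m r
       return the grammar G_m and the system ⟨H, e⟩
```

The parameter t is a guess at the size of a basis. Step 1 builds a grammar that is correct on short strings. Step 2 uses each grammar to find the congruences between slightly longer strings. Step 3 rejects guesses for which this process might start from too little information.

Each of the two outputs is finally checked against S. If it is inconsistent, or if no stage returns, it is replaced by a description of the finite set S₊. For systems we use the rules w ⊢ ê with w ∈ S₊ ∖ {ê}. If S₊ is empty, we describe a single well-formed string outside S₋.

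**Theorem 4.** *On every sample, BARS returns consistent hypotheses in polynomial time.*

**Proof:** Consistency is ensured by the final check.

The relations ≈_S and ≈_k are reflexive. Hence, when K is closed under nonempty substrings, each [u] derives u. All grammars passed to TEST are therefore (m² + |Γ|)-bounded, and Theorem 2(1) applies whether or not they are sound.

In Step 1, every positive example w satisfies ê ≈_S w. Once its substrings have been added, w is generated, and it remains so. That loop thus has at most |S₊| iterations. All other loops have explicit polynomial bounds. □

## 6. Learning basic DSRS's

We first prove that BARS needs only polynomial data. We then show that no such result is possible for closed systems.

### 6.1. An identification result

**Theorem 5.**

1. *BARS identifies the basic partially confluent hybrid DSRS's in polynomial time and data.*
2. *More generally, let ⟨R, e⟩ be any partially confluent hybrid DSRS whose language has finite width ω. There is a sample of size polynomial in ‖R‖ + ω such that, on every sample for this language containing it, BARS returns an equivalent partially confluent system.*
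3. *For its grammar output, BARS has a characteristic sample polynomial in ω for every language of finite width ω. In particular, it identifies Clark-congruential grammars from samples polynomial in size and thickness.*

Fix a basis K\* and let n = |K\*|. For part 3, take a smallest basis.

For part 2, first replace each rule l ⊢ λ by the rules al ⊢ a for a ∈ Σ ∪ {¢}. This does not change rewriting on well-formed strings. Call the resulting system R°, and obtain K\* by adding the nonempty substrings of the sides of its rules to a smallest basis. Then n is polynomial in ‖R‖ + ω.

Put B = b(n) and t₀ = max(|Γ|, |ê|), so that t₀ ≤ n. Let F_k be the set of nonempty strings of length at most k that occur in strings of M. For every sample, K_k ⊆ F_k.

To *exhibit* a member of F_n is to include a positive example of length at most B that contains it. This is possible by Section 4.3. To *separate* a non-congruent pair is to choose a shortest separating context and include, with their labels, those of the two resulting strings that are well-formed. Every sample containing them refutes the pair.

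**Definition 5 (Characteristic sample).** The sample CS is built as follows.

**(a)** Include ê and one labelled string of length n. Exhibit every member of K\* ∩ F_n.

**(b)** Let K⁰ be the set of nonempty substrings of ê. As long as M has a string of length at most B that is not Kⁱ⁻¹-parsable, let w_i be the least one, and obtain Kⁱ by adding its nonempty substrings. Include all the w_i. If Kʰ is the last set, separate every non-congruent pair in Kʰ × (Γ ∪ KʰKʰ).

**(c)** Call k *deceptive* if there are u ∈ F_k and z ∈ Γ ∪ F_k ∪ F_kF_k such that u ≡_{s(k)} z but u ≢ z. For each deceptive k with t₀ ≤ k < n, choose one such pair and separate it. Exhibit u and, unless z is a letter, the one or two members of F_k that make up z.

**(d)** For each t with t₀ ≤ t < n, start from U₀ = {ê} and do the following for i = 1, …, t + 1. If every string of M of length at most B is U_{i−1}-parsable, call t *sufficient* and stop. Otherwise let w_{t,i} be the least exception, and include it. For each F_t-parsable substring of w_{t,i}, choose a congruent member of F_t and exhibit it. Obtain U_i by adding the chosen strings to U_{i−1}.

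Item (a) supplies the strings from which a correct hypothesis can be built, and item (b) makes Step 1 reliable. The other two items deal with guesses that are too small. A single pair in (c) discredits a whole stage, which is why false rules need not be refuted one by one. Item (d) either supplies enough short strings to parse M up to length B, or forces Step 3 to abandon the stage.

**Proof of Theorem 5:** *Size of CS.* In (b), each w_i is K\*-parsable but not Kⁱ⁻¹-parsable. It therefore has a substring congruent to a member of K\* whose class is not represented in Kⁱ⁻¹. That class is represented in Kⁱ. Hence h ≤ n and |Kʰ| ≤ (n + 1)B².

The strings separated in (b) have length at most 2B, so Theorem 3 gives contexts of length at most Bᶜ. Items (a), (c) and (d) contribute O(n²B²) strings of length at most B. Thus CS has size polynomial in n.

Now let S be any sample for L that contains CS. By (a), the algorithm finds the correct ê, we have m ≥ n, and

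every string of M is K_k-parsable for all k ≥ n.  (3)

By Theorem 3, no k ≥ n is deceptive. Consider a stage t with t₀ ≤ t ≤ n.

*Claim 1. Step 1 produces a grammar exact up to b(t).*

Suppose that the current set is Kⁱ⁻¹. By (b), the current grammar is G(Kⁱ⁻¹, ≡). If w_i exists and has length at most b(t), Lemma 1 shows that it is the least missing positive example, so the next set is Kⁱ. Otherwise the grammar is already exact up to b(t), and the loop stops.

*Claim 2. Suppose that G_{k−1} is exact up to b(k). If k is deceptive, iteration k of Step 2 abandons the stage. Otherwise it does not, and ≈_k coincides with ≡ on K_k × Z_k.*

By Theorem 2, ≈_k coincides with ≡_{s(k)} on these pairs. If k is deceptive, the pair chosen in (c) is tested, accepted and refuted. Otherwise ≡_{s(k)} and ≡ coincide on all tested pairs, and no accepted pair can be refuted.

*Claim 3. If stage t is not abandoned, every string of M of length at most B is K_t-parsable.*

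For t = n this follows from (3). If t < n is sufficient, it follows from U_i ⊆ K_t. Suppose then that t < n is not sufficient and that Step 3 is reached. By Claims 1 and 2, ≈_t is the true congruence.

We show that, after i rounds, V represents the same classes as U_i. If this holds for i − 1, Lemma 1 shows that round i selects w_{t,i}. By (d), every F_t-parsable substring of w_{t,i} has a representative in K_t. By induction on their length, these substrings are all K_t-parsable. Conversely, K_t-parsable strings are F_t-parsable. By Lemma 1 again, round i adds exactly the classes added in (d).

After t rounds, the positive example w_{t,t+1} is therefore still missing, and the stage is abandoned. This proves the claim.

*Claim 4. If stage t is not abandoned, G_m generates M and ≈_m coincides with ≡ on K_m × Z_m.*

We prove by induction on k ≥ t that ≈_k is the true congruence on the tested pairs. Claims 1 and 2 give the case k = t. Let k > t, so that G_{k−1} = G(K_{k−1}, ≡). If k ≤ n, this grammar is exact up to B ≥ b(k) by Claim 3. If k > n, it is exact up to ∞ by (3). In both cases Claim 2 applies. Finally, G_m generates M by (3) and Lemma 1.

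*Claim 5. Stage n is not abandoned.*

Since no k ≥ n is deceptive, Claims 1 and 2 and (3) show inductively that Step 2 is completed with the true congruences.

In Step 3, a missing example is K\*-parsable but not V-parsable. Some substring in its K\*-parse thus has a class that is not represented in V. By (a), that substring is K_n-parsable, so the round adds its class. Each round with a missing example therefore adds a new class of K\*. After n rounds no positive example is missing.

*Conclusion.* By Claim 5, some stage t ≤ n returns, and Claim 4 describes its output. Its grammar generates M and so passes the final check. With Proposition 1, this proves part 3.

For part 2, every rule of H has congruent sides and hence preserves membership in M. Let w ∈ M ∖ {ê}. Some rule of R° applies to w. Its sides are congruent by (1) and belong to K\* ∩ F_n, so this rule is in H by (a). Lemma 2 shows that ⟨H, e⟩ is partially confluent and defines L. It therefore passes the final check.

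Part 1 follows from part 2 and Theorem 1. □

### 6.2. Closed systems and the size of the data

Call a rule *applicable* if its left-hand side occurs in a string of M, and *consistent* if it preserves membership in M in both directions. Eyraud et al. (2007) call a hybrid ANo system *closed* if it contains every applicable consistent hybrid rule that does not exceed its greatest rule. We need only one property of their order on rules: it first compares the numbers of letters of Σ in the left-hand sides.

If no bound on the data is requested, closedness can be removed by the classical method of enumeration with delay (Gold, 1967; Pitt, 1989).

**Proposition 2.** *There is a polynomial-time consistent learner that has a finite characteristic sample for every partially confluent hybrid DSRS.*

**Proof:** Enumerate the hybrid rules by total length. Let H_j consist of those among the first j rules that rewrite no example into an example with the opposite label. Take ê to be the least positive example. Return the first consistent ⟨H_j, e⟩ with j ≤ m, or the default system of Section 5 if there is none.

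Suppose that the target rules are among the first J. Take a sample of size at least J that contains ê and a pair of examples contradicting each inconsistent rule among the first J. This fixes H₁, …, H_J. For each j < J, add an H_j-irreducible string of M ∖ {ê} if one exists. By Lemma 2, H_J is correct, and so is any earlier H_j consistent with the sample. □

The difficulty thus lies in the amount of data. For closed systems it cannot be overcome, whatever the running time or the hypothesis class.

**Theorem 6.** *There is an alphabet Σ such that, for every computable function f, no learner has characteristic samples of size at most f(‖R‖ + |e|) for all closed systems ⟨R, e⟩ over Σ.*

**Proof:** *A machine.* We use deterministic machines whose configurations are strings of symbols with one state inserted. Each state faces left or right. A step has the form pγ ⇒ abq if p faces right, and γp ⇒ qab if p faces left, where γ, a, b are symbols and p, q are states.

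Such a machine can simulate a Turing machine, using filler symbols between the tape symbols:

- It crosses a filler by writing two fillers.
- It processes a tape symbol by writing the new symbol and a filler.
- To reverse direction, it turns around and crosses the symbol just written without changing it.
- At an end-of-tape symbol, it writes a blank on the inner side and the end symbol on the outer side. It then turns around and recrosses the end symbol, leaving a filler on the inner side.

Simulating a universal machine, we obtain a fixed machine with an initial state that is never entered and a final state that is never left. Reaching the final state from a given initial configuration is undecidable. We surround initial configurations by two symbols # that are never read.

We add finite annotations, keeping a history as in Bennett (1973). A state carries the direction of the last move and the time modulo 4. A symbol carries the side of the state on which it lies, an age modulo 4, and a record consisting of an annotated state and an unannotated symbol. When p reads γ, both written symbols receive the age of γ plus one. The first inherits the record of γ. The second records p and the unannotated γ. Thus the result of a step determines p and γ. Let Σ be the set of annotated states and symbols.

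*Two systems.* Let R consist of all reversed steps, abq ⊢ pγ and qab ⊢ γp. These rules reduce length and have distinct left-hand sides. By the annotations, the two forms of left-hand side use disjoint sets of letters. Within each form, the state occurs only at one fixed end. So there are no overlaps, and R is hybrid and ANo. Let R′ be R without the rules whose left-hand side contains the final state.

Let w₀ = e, w₁, w₂, … be the run from an initial configuration e. Then ¢e£ is irreducible and |w_i| = |e| + i. By determinism, w_{i+1} is the only string that rewrites to w_i in one step. Hence, if the final state is reached at time θ,

𝓛(R, e) = {w₀, …, w_θ} and 𝓛(R′, e) = {w₀, …, w_{θ−1}}.

*Both systems are closed.* Let l ⊢ r be a hybrid rule that is applicable and consistent for one of these languages, with at most three letters of Σ in l. It rewrites some ¢w_j£ into some ¢w_i£, where 1 ≤ j − i ≤ 3.

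Write w_i = XzY and w_j = Xz′Y, where z consists of the state and those symbols of w_i that are read between times i and j. Then |z| ≥ 2 and |z′| = |z| + j − i.

The first letters of z and z′ differ. If both are states, their times differ modulo 4. If both are symbols, the second descends from the first through one to three replacements, so their ages differ. The last letters differ for the same reason.

The rewritten occurrence of l must therefore contain z′. This forces |z′| = 3 and j = i + 1. Since X and Y contain #, the string l has no delimiter. Thus l ⊢ r is the rule that reverses step j, and it belongs to the system under consideration.

*No computable bound.* We may assume that f is nondecreasing. We conclude as in de la Higuera (1997). If neither of the two characteristic samples contains ¢w_θ£, their union is a sample for both languages, on which the learner must describe both. This is impossible, so θ ≤ f(‖R‖ + |e|). Running the machine for that many steps would then decide whether it reaches its final state, a contradiction. □

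## 7. Conclusion and future work

Basic rewriting systems that are confluent on their language can be identified in polynomial time and data, whereas closed systems admit no computable bound on the data. The positive result rests on two facts about languages of small width. Non-congruent strings have short separating contexts, and a grammar that is correct on short strings suffices to test congruence efficiently. The same facts give polynomial samples for Clark-congruential grammars when thickness is counted.

Several questions remain. Our exponents are large and we report no experiments, so a practical version of BARS would require further work. The systems returned at convergence are partially confluent, but need not be basic or Church-Rosser on all strings. Finally, Theorem 5 and Proposition 2 use different learners. We do not know whether a single learner can identify all Church-Rosser hybrid DSRS's while keeping polynomial samples for the basic ones.
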